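# An elementary analysis of the flat matrix algorithm for matroid covering

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The matroid covering problem asks for the least number of independent sets whose union is the ground set of a given loopless matroid. This number is the *covering number*. For a graphic matroid it is the edge-arboricity of the graph.

Kawano, Otachi and Yamazaki [6] gave an approximation algorithm, FMA, for matroids presented by a *flat matrix*. Their main theorem [6, Theorem 3.2] says that its ratio is at most k when every column has at most k nonzero entries. They derive correctness from a lemma based on submodularity of the rank function. They derive the ratio by finding a set of large density |F|/ρ(F) and applying Edmonds' covering theorem [5].

We prove correctness and the ratio together, by one short induction from the definitions. The proof needs no lemma, submodular inequality, density or min-max theorem. Each set of an optimal cover contributes at most k to the average weight of a nonzero row, which gives the ratio. One use of the defining axiom of a matroid gives correctness.

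The original proof is already short, and it needs only the easy half of Edmonds' theorem. Our gain is therefore in steps and prerequisites, and we claim no new underlying idea. Averaging over the rows comes from [6]. For graphs it is the familiar minimum degree argument (see [1, 7]). Deleting a small set and returning its elements to different classes is also standard. Bérczi, Schwarcz and Yamaguchi [2, Theorem 3.3] and Bickle, Douthitt, Ge and Singh [3, Proposition 4.2] treat matroids in which every nonempty restriction is assumed to have a small cocircuit, and our induction has the same shape as the one in [3].

## 2 Preliminaries

A *matroid* M = (S, 𝓘) consists of a finite set S and a nonempty family 𝓘 of subsets of S, called *independent*, with two properties:

- Subsets of independent sets are independent.
- For each T ⊆ S, all maximal independent subsets of T have the same size ρ(T).

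We assume that M is *loopless*, that is, every one-element set is independent. Otherwise no cover exists. The *restriction* M|T has ground set T and keeps the independent subsets of T. A set H is a *flat* if ρ(H ∪ {x}) > ρ(H) for every x ∈ S − H.

The *weight* of a row or column of a matrix is its number of nonzero entries.

## 3 An analysis of the flat matrix algorithm

In this section we state the algorithm of [6] in a form with a single loop, and then prove the theorem.

### 3.1 The algorithm

Let A be a matrix whose columns are indexed by S. For a row R, let SM(A, R) be the submatrix formed by the columns in which R is zero. We call A a *flat matrix* of M if

- **(a)** ρ(S) is at most the number of nonzero rows of A, and
- **(b)** for each nonzero row R, the columns of SM(A, R) form a flat H of M, and SM(A, R) is a flat matrix of M|H.

The recursion ends because SM(A, R) has fewer columns than A.

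This is the notion used in [6], with two conventions made explicit. First, the flat attached to a submatrix is its set of columns. Second, (a) applies to A itself. The printed definition in [6] states the rank condition for the submatrices, but the proof there also uses it for A. It cannot be dropped: if S is independent and A is a single row of ones, FMA returns |S| sets although one suffices.

**Algorithm FMA**

input: a flat matrix A of a matroid M = (S, 𝓘)

output: a partition of S into independent sets

```
1: while A has a nonzero row do
2: begin
3:    let R be a nonzero row of least weight, and let d be its weight;
4:    label the columns in which R is nonzero 1, ..., d, in any order;
5:    A := SM(A, R);
6: end;
7: for each label j, output the class of elements labelled j;
```

The version in [6] first stores the set deleted in each round. It then builds the j-th class by taking one unused element from every stored set that still has one. Giving these elements the label j shows that the two versions have the same possible outputs.

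### 3.2 Correctness and ratio

**Theorem 3.1** ([6]) *Let M be a loopless matroid whose ground set S can be covered by c independent sets. Let A be a flat matrix of M in which every column has weight at most k. Then every run of FMA partitions S into at most kc independent sets. In particular, the number of sets is at most k times the covering number.*

**Proof.** We show by induction on |S| that every element gets a label at most kc and that every class is independent. This is clear for S = ∅. Otherwise let r be the number of nonzero rows. By (a), r ≥ ρ(S) ≥ 1.

An independent set occupies at most r columns, so it holds at most kr nonzero entries. Since c such sets cover S, the r nonzero rows have total weight at most ckr. Hence the first row R chosen has weight at most kc, and the first round uses labels at most kc.

The rest of the run is a run on SM(A, R), whose columns form a flat H. By (b), and since H too is covered by c independent sets, the induction hypothesis applies to M|H. Thus H is split into independent classes P₁, …, P_{kc}, some possibly empty.

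The first round adds to Pⱼ at most one element x, and x ∉ H. Extend Pⱼ to a maximal independent subset B of H ∪ {x}. Then |B| = ρ(H ∪ {x}) > ρ(H), so x ∈ B. Therefore Pⱼ ∪ {x} ⊆ B is independent. □

## 4 Applications

We check the hypotheses for the two classes of matroids treated in [6]. In both, SM(A, R) is again a matrix of the same kind. By induction on the number of columns, it is therefore enough to verify (a) and the flatness of H.

### 4.1 Graphic matroid

Let G be a loopless graph with at least one edge and with edge-arboricity c. Let A be its vertex-edge incidence matrix. The r nonzero rows correspond to the non-isolated vertices, and a forest has at most r − 1 edges, so (a) holds. An edge at a vertex v can be added to any forest avoiding v, so the edges avoiding v form a flat. Theorem 3.1 now gives ratio 2.

With r − 1 columns in place of r, the same count bounds the weight of each chosen row by 2c(r − 1)/r < 2c. Hence FMA returns at most 2c − 1 forests. This is the known bound that follows from [6, Lemma 5.1] (see also [2, Remark 3.2]).

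### 4.2 Transversal matroid

Let the rows of A be machines and the columns be jobs, with entry 1 when the machine can process the job and 0 otherwise. Suppose that each job has at least one and at most k available machines. The sets of jobs that can be assigned to distinct machines are the independent sets of a matroid [4].

Such an assignment uses distinct nonzero rows, so (a) holds. Let H be the set of jobs that a machine R cannot process. Every assignment of jobs from H leaves R idle, so any one job outside H can be added to it. Thus H is a flat, and Theorem 3.1 gives ratio k.

The bound kc is attained for all positive integers k and c. Take k machines and kc jobs, with every machine available for every job. The covering number is c, while FMA uses kc labels in its first round.
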